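\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{hyperref}

\title{A short derivation of the ANCOVA variance formulae for trials with unequal randomisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\etal}{\textit{et al}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\bl}{\underline{\beta}}
\newcommand{\Dhat}{\hat{\Delta}^{ancova}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
For a two arm randomised trial analysed by a possibly misspecified ANCOVA model, Bartlett found the asymptotic variance of the treatment effect estimator and the limit of its model based variance estimator. The two generally disagree under unequal randomisation. This article gives a short, self-contained proof of both formulae. A single normal equation expresses the estimation error exactly as a linear combination of centred sample means with convergent coefficients, so the central limit theorem applies at once. There is no remainder to bound and no sandwich matrix to evaluate. The covariates, originally taken to be bounded, need only have finite second moments.
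\end{abstract}

\section{Introduction}
Randomisation protects the ANCOVA estimator of a treatment effect against misspecification of the outcome model, in that the estimator remains consistent \cite{Yang2001,Tsiatis2008}. Wang \etal\ \cite{Wang2019} showed that under 1:1 randomisation this protection extends to the model based standard error. Bartlett \cite{Bartlett2020} then treated an arbitrary randomisation probability, in two theorems which determine exactly when that standard error is valid. Freedman \cite{Freedman2008} had earlier obtained related results for a finite population.

Bartlett's proof starts from the influence function of the whole vector of regression coefficients. It extracts the treatment component by a matrix calculation, and draws on earlier papers for consistency of the treatment effect and residual variance estimators. Reluga \etal\ \cite{Reluga2022} give a short form of the matrix calculation by centring the covariates, and Gao \& Ding \cite{Gao2026} also deduce the asymptotic variance from the general theory of misspecified least squares.

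Here we prove both theorems from the law of large numbers, the central limit theorem and Slutsky's theorem. The simplification comes from writing down one normal equation, weighted by the known randomisation probabilities, and not solving it. The treatment effect estimator is left on both sides, and on one side only its convergence matters. The weighting is borrowed from the literature on doubly robust estimation, as explained in Section~\ref{discussion}, where we also compare the available proofs.

\section{True and model based ANCOVA variances with unequal randomisation}
\label{results}
We keep the notation of \cite{Wang2019,Bartlett2020}. Each of $n$ patients contributes an independent copy of $(\W,A,Y)$, consisting of $k$ baseline covariates, a treatment indicator in $\{0,1\}$ and an outcome. We suppose throughout that
\begin{itemize}
\item[(i)] $A \ci \W$ and $\pi=P(A=1)$ lies strictly between 0 and 1;
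\item[(ii)] $Y$ and $\W$ have finite second moments, and $Var(\W)$ is nonsingular.
\end{itemize}
Bartlett takes $\W$ to be bounded. The other parts of (ii) are implicit in his article, being needed for its formulae to be defined. Nothing further is assumed about the distribution of $Y$ given $A$ and $\W$.

Let $\hat\beta=(\hat\beta_0,\hat\beta_A,\hat\beta_{\W}^T)^T$ be the least squares coefficients of $Y$ on $\X=(1,A,\W^T)^T$, and let $\bl=(\bl_0,\bl_A,\bl_{\W}^T)^T$ be their probability limit. ANCOVA estimates $\Delta=E(Y|A=1)-E(Y|A=0)$ by $\Dhat=\hat\beta_A$, and reports the model based variance
\begin{equation}
\widehat{Var}(\Dhat)=\frac{\widehat{Var}(Y-\hat\beta^T\X)}{(n-1)\left[\widehat{Var}(A)-\widehat{Cov}(\W,A)^T\,\widehat{Var}(\W)^{-1}\,\widehat{Cov}(\W,A)\right]}.
\label{modelBased}
\end{equation}
Each sample variance or covariance on the right may use any divisor $n-d$ with $d$ fixed, which covers the usual corrections for degrees of freedom. Both of Bartlett's theorems are expressed through the within arm variances
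\[
v_a=Var(Y-\bl_{\W}^T\W \,|\, A=a), \qquad a=0,1.
\]

The first describes the actual sampling variability of the estimator.

\begin{thm}
\label{trueVar}
Under (i) and (ii), $n^{1/2}(\Dhat-\Delta)$ is asymptotically normal with mean zero and variance
\[
Var^*(\Dhat)=\frac{v_1}{\pi}+\frac{v_0}{1-\pi}.
\]
\end{thm}

The second shows that the model based estimator interchanges the two denominators.

\begin{thm}
\label{modelVar}
Under (i) and (ii),
\[
n\widehat{Var}(\Dhat)\xrightarrow{P}\frac{v_1}{1-\pi}+\frac{v_0}{\pi}.
\]
\end{thm}

Complete proofs are in the Supporting Information below. Subtracting one formula from the other gives
\[
n\widehat{Var}(\Dhat)-Var^*(\Dhat)\xrightarrow{P}\frac{(2\pi-1)(v_1-v_0)}{\pi(1-\pi)},
\]
from which Bartlett's conclusions can be read off. The model based variance is asymptotically correct precisely when $\pi=1/2$ or $v_1=v_0$. Otherwise it is too large if the larger arm has the larger $v_a$, and too small if the smaller arm does.

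\section{Discussion}
\label{discussion}
The main step of our proof is the identity \eqref{identity}. We know of three other routes to Theorem~\ref{trueVar}, and each has steps which this identity removes.

The route taken in \cite{Bartlett2020,Reluga2022,Gao2026} needs a limit theorem for all of $\hat\beta$, a calculation of the relevant entry of its covariance matrix, and a separate argument that $\bl_A=\Delta$. We use none of these, and $\bl_A=\Delta$ comes out as a consequence of Theorem~\ref{trueVar}. Indeed that covariance matrix need not exist under (ii). Take a scalar covariate with $E(W^2)<\infty=E(W^4)$, and let $Y=SW$ for a fair random sign $S$ independent of $(A,W)$. Then $\bl=\mathbf 0$, and the middle matrix of the sandwich has the entry $E(W^2Y^2)=\infty$.

A second route uses the Frisch--Waugh--Lovell theorem, as Chetverikov \etal\ \cite{Chetverikov2023} do in a more general setting. It introduces an auxiliary regression of $A$ on the covariates, whose effect must then be shown to be negligible in both the numerator and the denominator of a ratio.

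The third route is closest to ours. It solves the normal equations to write $\Dhat$ as $\bar Y_1-\bar Y_0-\hat\beta_{\W}^T(\bar{\W}_1-\bar{\W}_0)$, where bars denote arm means, and then replaces the slope by its limit. This is the classical treatment of regression estimators in survey sampling \cite{Cochran1977}; see Lin \cite{Lin2013} for its use in experiments. It too is elementary and needs only second moments, so here our saving is smaller. The arm means have random denominators, which call for a linearisation or for conditioning on the allocations. Identity \eqref{identity} contains only ordinary i.i.d.\ means, so that step disappears, along with the elimination of the intercept.

The ingredients of \eqref{identity} are not new. The weight $H$ used there is that of Horvitz \& Thompson \cite{Horvitz1952}. That a regression containing an intercept and a treatment term automatically solves the corresponding weighted equation is central to the targeted maximum likelihood analyses of Moore \& van der Laan \cite{Moore2009} and Rosenblum \& van der Laan \cite{Rosenblum2010}. The identity itself is the linear case of the error decomposition for an augmented inverse probability weighted estimator with known treatment probabilities \cite{Robins1994,Tsiatis2008}. Our contribution is to use it as a complete proof of Bartlett's variance formula: linearity lets $\hat\beta$ be taken outside the sample means, after which none of the surrounding theory is needed. The proofs display the two limits as $E(H^2\eps^2)$ and $E(H^2)E(\eps^2)$, where $\eps$ is the population residual, in agreement with the general comparison of Buja \etal\ \cite[Section 11]{Buja2019}.

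Like Bartlett's theorems, the argument concerns simple randomisation and a fixed number of covariates. For stratified and other covariate adaptive schemes we refer to Ye \etal\ \cite{Ye2020}.

\section*{Supporting Information}
Write $E_n(U)=n^{-1}\sum_{i=1}^n U_i$ for a sample mean. By (i) and (ii), the covariance matrix of $(A,\W)$ is block diagonal with nonsingular blocks, so $E(\X\X^T)$ is nonsingular. By the law of large numbers, $E_n(\X\X^T)$ is nonsingular on an event of probability tending to one, on which we work, and
\[
\hat\beta=E_n(\X\X^T)^{-1}E_n(\X Y)\xrightarrow{P}E(\X\X^T)^{-1}E(\X Y)=\bl .
\]
The residuals $\hat\eps=Y-\hat\beta^T\X$ and $\eps=Y-\bl^T\X$ thus satisfy the normal equations
\begin{equation}
E_n(\X\hat\eps)=\mathbf 0,\qquad E(\X\eps)=\mathbf 0.
\label{normal}
\end{equation}
In particular $E(A\eps)=E\{(1-A)\eps\}=0$, so $\eps$ has mean zero in each arm. Within an arm it differs from $Y-\bl_{\W}^T\W$ by a constant, and hence
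\begin{equation}
E(\eps^2|A=a)=v_a,\qquad a=0,1.
\label{armVar}
\end{equation}

\subsection*{Proof of Theorem 1}
Let
\[
H=\frac{A}{\pi}-\frac{1-A}{1-\pi},
\]
so that $E(HU)=E(U|A=1)-E(U|A=0)$ for any integrable $U$. Then $E(HY)=\Delta$. Also $E(H\X)=(0,1,\mathbf 0^T)^T$ because $A\ci\W$, so $\hat\beta^TE(H\X)=\Dhat$. As $H$ is a linear combination of $1$ and $A$, \eqref{normal} gives $E_n(HY)=\hat\beta^TE_n(H\X)$. Together these say that
\begin{equation}
\Dhat-\Delta=\bigl\{E_n(HY)-E(HY)\bigr\}-\hat\beta^T\bigl\{E_n(H\X)-E(H\X)\bigr\}.
\label{identity}
\end{equation}
Since $H$ is bounded, $(HY,H\X)$ has finite second moments. By the central limit theorem, $n^{1/2}$ times the two terms in braces converge jointly to a mean zero normal vector with the covariance matrix of $(HY,H\X)$. Since $\hat\beta\xrightarrow{P}\bl$, Slutsky's theorem shows that $n^{1/2}(\Dhat-\Delta)$ has a mean zero normal limit with variance $Var(HY-\bl^TH\X)=Var(H\eps)$. By \eqref{normal} and \eqref{armVar}, this equals
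\[
E(H^2\eps^2)=\pi\,\frac{v_1}{\pi^2}+(1-\pi)\,\frac{v_0}{(1-\pi)^2}=\frac{v_1}{\pi}+\frac{v_0}{1-\pi}.
\]

\subsection*{Proof of Theorem 2}
The fitted residuals have sample mean zero, so the numerator of \eqref{modelBased} is $E_n(\hat\eps^2)$ times a factor tending to one. By \eqref{normal} and the law of large numbers,
\[
E_n(\hat\eps^2)=E_n(Y^2)-\hat\beta^TE_n(\X Y)\xrightarrow{P}E(Y^2)-\bl^TE(\X Y)=E(\eps^2).
\]
The term in square brackets in \eqref{modelBased} converges in probability to $Var(A)=\pi(1-\pi)$, since $Cov(\W,A)=\mathbf 0$ and $Var(\W)$ is nonsingular. Using \eqref{armVar}, we conclude that
\[
n\widehat{Var}(\Dhat)\xrightarrow{P}\frac{E(\eps^2)}{\pi(1-\pi)}=\frac{\pi v_1+(1-\pi)v_0}{\pi(1-\pi)}=\frac{v_1}{1-\pi}+\frac{v_0}{\pi}.
\]

\end{document}
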